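# Randomized SVD for Activation Compression in LLMs: Tight Convergence Floors and a Floor-Free Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank activation compression reduces the memory needed to train large language models (LLMs). Its convergence theory assumes an unbiased compressor, yet the randomized SVD (RSVD) trains well despite being biased and leaving a large reconstruction error. We determine, up to constants, the smallest squared gradient norm that SGD with RSVD-compressed activations is guaranteed to reach. With rank $k$, batch size $B$ and $q$ power iterations, this floor is $k^{-1}\min\{1,k/B\}^{1/(2q+2)}$, independent of width and sequence length. Without power iterations, it improves to $1/(k+B)$ when gradients are bounded and activations are far from low rank. Batch size can therefore replace rank, even at rank one. In contrast, the exact SVD, or RSVD with a single column of oversampling, has floor $1/k$ at every batch size. All lower bounds hold on convex problems. We also give a cross-fitted RSVD that has no floor and increases the second moment of the half-batch gradient by a factor of at most $5/4$.

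## 1. Introduction

Stored activations account for much of the memory used in LLM training. A linear operator with input $X$ and incoming gradient $G$ has weight gradient $G^\top X$, and activation compression replaces $X$ in this product by a rank-$k$ matrix $\hat X$. Wei et al. (2026) show that this leaves upstream gradients exact, and that SGD keeps its convergence rate when $\mathbb E\hat X=X$.

However, their better compressor does not satisfy this hypothesis. They compare random projection with RSVD. RSVD projects $X$ orthogonally, so it is biased unless it is exact. It nevertheless reaches accuracy 0.121 on MATH, against 0.055 for random projection. Small reconstruction error does not explain this: the error falls only from 746 to 625 as the rank grows from 8 to 32, and the authors conclude that activations are not low rank. This leaves a basic question: **is the compressor that works in practice safe?**

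We divide it into two questions: (i) Does the biased update still point downhill? (ii) How close to a stationary point can it bring SGD?

For the first, we observe that a gradient of the form $G^\top X$ cannot be large along very small singular directions of $X$. Without oversampling, RSVD retains a definite fraction of every other direction on average. The full-batch update is therefore a descent direction at every rank, however poor the reconstruction.

For the second, the retained fractions depend on the mini-batch and correlate with its noise. One operator can then move uphill fast enough to cancel the slow progress of another. Balancing the two effects gives the floor, and we show that the balance is attained.

Our contributions are as follows:

(i) We prove dimension-free convergence guarantees for RSVD activation compression that need neither unbiasedness nor small reconstruction error.

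(ii) We prove matching lower bounds on the floor for every rank and batch size. Both standard ways of making RSVD more accurate raise its worst-case floor.

(iii) We remove the floor with a compressor that makes the same two passes over the activations as plain RSVD.

## 2. Related Work

**Activation Compression and Its Theory.** Convergence guarantees have mainly been obtained through unbiasedness (Chen et al., 2021; Wei et al., 2026). Bershatsky et al. (2022) sketch the token dimension without bias. PRAC (Li et al., 2026) shows that principal-subspace updates can stall, and restores unbiasedness by adding a random subspace. For biased compressors, Çakar et al. (2026) bound the gradient error by the reconstruction error. Combined with the theory of biased SGD (Ajalloeian & Stich, 2020), bounds of this type give a floor that does not decrease with batch size.

He et al. (2025) show that GaLore can fail with small batches and converges with large ones. There the SVD is taken of the gradient, so its leading subspace holds a share of that gradient. Here the compressor acts before $G$ exists, and the gradient may be orthogonal to the leading subspace.

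**Random Projectors and Correlated Preconditioners.** The mean of a Gaussian sketching projector is known to resemble a ridge filter (Dereziński et al., 2020; Dereziński & Rebrova, 2024). Lemma 3.3 adapts this fact and standard RSVD error bounds (Halko et al., 2011), and we claim no novelty for it. The bias caused by fitting a projector to the sample it acts on has a counterpart in instrumental-variable regression. We borrow leave-one-out comparison and sample splitting from that literature (Angrist & Krueger, 1995; Angrist et al., 1999). To our knowledge, the floors below and their lower bounds are new.

## 3. Theoretical Framework for RSVD Activation Compression

This section defines the compressor, describes its mean, and then determines its floor. The constants $c,C>0$ depend only on $q$ and may change between occurrences. Proofs are in Appendix A.

### 3.1 Compression Mechanism and Definitions

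Let $f(W)=\mathbb E_z\mathcal L(W;z)$, where a sample $z$ is an entire sequence and $W=(W^l)_l$ collects the weights of the linear operators. Operator $l$ has activation $X^l(z)$ and incoming gradient $G^l(z)$. Both may depend on $W$, and $\nabla_{W^l}f=\mathbb E[G^l(z)^\top X^l(z)]$.

For a batch of $B$ independent samples, we stack these matrices vertically and scale them by $B^{-1/2}$ to obtain $X^l$ and $G^l$. The mini-batch gradient $g$ has blocks $G^{l\top}X^l$, and the compressed gradient $\hat g$ has blocks $G^{l\top}\hat X^l$. Training follows $W_{t+1}=W_t-\eta_t\hat g_t$, with fresh samples and sketches at each step. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm.

**Definition 3.1.** RSVD with rank $k$, oversampling $p$ and $q$ power iterations draws a standard Gaussian matrix $\Omega$ with $k+p$ columns. Let $P$ be the orthogonal projector onto the range of $(XX^\top)^qX\Omega$. The output $\hat X$ is a best rank-$k$ approximation of $PX$. We call $p=q=0$ *plain RSVD*. Sufficiently large $p$ gives the exact truncated SVD.

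**Definition 3.2.** We consider two conditions, each required at every $W$.

**(A1)** The objective is $L$-smooth, $f_0=f(W_0)-\inf f$ is finite, and for constants $\rho_l$,
$$\|X^l(z)\|\le\rho_l,\qquad \sum_l\rho_l^2\,\mathbb E\|G^l(z)\|^2\le1 .$$

**(A2)** In addition to (A1), for constants $\gamma_l$ and $\tau\in(0,1]$,
$$\|G^l(z)\|\le\gamma_l,\qquad \sum_l\rho_l^2\gamma_l^2\le1,\qquad \sum_{j>k+5}\sigma_j^2\big(X^l(z)\big)\ge\tau\rho_l^2 .$$

The bound 1 only fixes the scale of the loss. It gives $\mathbb E\|g-\nabla f\|^2\le1/B$. Condition (A2) combines the bounded-gradient assumption of Wei et al. with a quantitative form of their finding that activations are not low rank.

### 3.2 Bias and Descent

**I. Does the biased update point downhill?** Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S=X^\top X$, with orthonormal eigenvectors $v_i$. Write $r=2q+1$.

**Lemma 3.3.** *Suppose $\|X\|\le\rho$.*

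*(a) For every $p$, we have $\mathbb E\|\hat X-X\|_2^2\le C\rho^2/k$.*

*(b) For $p=0$, we have $\mathbb E\hat X=X\Pi(S)$, where $\Pi(S)=\sum_i\pi_iv_iv_i^\top$ and*
$$c\min\{1,ks_i/\rho^2\}^r\le\pi_i\le1 .$$

Thus the bias acts as a positive semidefinite preconditioner. Its smallest eigenvalue can be arbitrarily small. However, the directions with $s_i\le\theta\rho^2$ contribute at most $\theta\rho^2\|G\|^2$ to $\|G^\top X\|^2$, no matter how many there are. A gradient of norm $\varepsilon$ therefore lies mostly in directions retained with weight at least $c\min\{1,k\varepsilon^2\}^r$.

### 3.3 Convergence Guarantees and Matching Lower Bounds

**II. How close to stationarity can SGD get?** With mini-batches, $\Pi(S)$ is correlated with $g$, and this can cost order $1/B$ in expected descent. Comparing that cost with the gain $\varepsilon^2(k\varepsilon^2)^r$ gives the second row of Table 1. Under (A2), one sample has little influence on the projector. The cost then drops to order $k/(\tau B)^2$, which gives the third row.

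*Table 1. The floor $\mathcal F$ on the squared gradient norm.*

| Case | Condition | Compressor | $\mathcal F$ |
|---|---|---|---|
| (a) | (A1) | $p\ge1$, including exact SVD | $1/k$ |
| (b) | (A1) | $p=0$, any $q$ | $k^{-1}\min\{1,k/B\}^{1/(2q+2)}$ |
| (c) | (A2) | $p=q=0$ | $1/(\tau(k+B))$ |

**Theorem 3.4.** *In each case of Table 1, let $k,B\ge1$ and $\varepsilon^2\ge C\mathcal F$. There is a constant step size $\eta\le1/L$ such that $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\le\varepsilon^2$ whenever*
$$T\ge\frac{CLf_0}{\min\{1,k\varepsilon^2\}^{4q+2}}\left(\frac1{\varepsilon^2}+\frac{1/B+1/k}{\varepsilon^4}\right).$$

Under (A2), plain RSVD of rank one reaches a squared gradient norm of $O(1/(\tau B))$. For fixed $\tau$, this is the order of the variance bound for one uncompressed mini-batch gradient.

To show that the floors are real, we combine two operators. The first carries a gradient in a weak singular direction and descends slowly. In the second, unusually frequent features receive larger weights $\pi_i$ and push the loss upward.

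**Theorem 3.5.** *Fix $k,B\ge1$ and a case of Table 1, with $\tau=1/4$ in case (c). There is a convex problem in that class, with at most two operators, $L=1$, $f_0\le9$ and activations independent of $W$, that has the following property. For every sequence of step sizes in $[0,1]$, with probability at least $1/2$,*
$$\|\nabla f(W_t)\|^2\ge c\,\mathcal F\qquad\text{for all }t .$$
*Moreover, under (A2) with $\tau=1/4$, $p=0$ and arbitrary $q$, the same holds with $k^{-1}\min\{1,k/B\}^{1/(q+1)}$ in place of $\mathcal F$.*

Theorems 3.4 and 3.5 together answer both questions. For fixed $k$ and growing $B$, the floor under (A1) decays as $B^{-1/2}$ for plain RSVD. It decays as $B^{-1/6}$ after two power iterations, and does not decay with oversampling. Reconstruction accuracy is therefore a misleading guide to worst-case safety within this family.

## 4. Cross-Fitted RSVD

The floor of plain RSVD arises because one batch supplies both the gradient and the preconditioner. We separate these roles by splitting an even batch into halves $X',X''$, each scaled by $(B/2)^{-1/2}$. Define
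$$\Phi^\circ(S)=\Omega\big(\Omega^\top S\Omega+\operatorname{tr}(S)I_k\big)^{-1}\Omega^\top S,\qquad \Phi^\circ(0)=0,$$
and compress each half with the map fitted to the other:
$$\hat X'=X'\Phi^\circ(S''),\qquad \hat X''=X''\Phi^\circ(S'),\qquad \hat g=\tfrac12\big(G'^\top\hat X'+G''^\top\hat X''\big).$$

One pass computes $U'=X'\Omega$ and $U''=X''\Omega$. A second computes $V'=X''^\top U''(U''^\top U''+\|X''\|^2I)^{-1}$ and its counterpart $V''$. Then $\hat X'=U'V'^\top$, so the only extra storage is a second right factor. The gradient has rank at most $2k$ and can be kept factored, as in the co-compression of Wei et al.

**Theorem 4.1.** *Assume (A1), and let $k\ge1$ and $B\ge2$ be even. Let $g'$ be the uncompressed gradient of half the batch. Then*
$$\mathbb E\langle\nabla f,\hat g\rangle\ge\frac{\|\nabla f\|^4}{3(\|\nabla f\|^2+2/B+1/k)},\qquad \mathbb E\|\hat g\|^2\le\tfrac54\,\mathbb E\|g'\|^2,$$
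*and $\mathbb E\hat g=0$ exactly when $\nabla f=0$. For every $\varepsilon>0$, the conclusion of Theorem 3.4 holds whenever*
$$T\ge\frac{CLf_0}{\min\{1,k\varepsilon^2,B\varepsilon^2\}^2}\left(\frac1{\varepsilon^2}+\frac1{B\varepsilon^4}\right).$$

No unbiased compressor has such a second-moment bound. For $X=G=I_d$, unbiasedness gives $d=\mathbb E\operatorname{tr}\hat X\le\sqrt k\,\mathbb E\|\hat X\|$, so the second moment grows by a factor of at least $d/k$. The price is slower motion in weak directions, and we do not claim fewer steps than unbiased methods need.

## 5. Analysis of a Language-Modeling Example

The problems in Theorem 3.5 are constructed, but the same correlation arises in next-token prediction. The label at one position is the input at the next, so the compressor sees the labels. This resembles the bias of Nickell (1981) in dynamic panel data.

Consider sequences of $n+1$ independent uniform tokens from a vocabulary of size $d$. Train a bigram model with one-hot activations, logits $XW^\top$ and cross-entropy loss. The true probability of repeating a token is $1/d$.

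**Proposition 5.1.** *Fix $k,B,q$ and let $p=0$. All zeros of the mean RSVD update represent the same bigram distribution $\hat p$, and*
$$\lim_{n\to\infty}\lim_{d\to\infty}d\cdot\hat p(a\mid a)=2^{2q+1}.$$

In this large-vocabulary limit, plain RSVD doubles the probability of repetition, and two power iterations multiply it by 32. Under cross-fitting, the zeros of the mean update represent the true distribution, by Theorem 4.1.

## 6. Conclusion

We determined the convergence floor of RSVD activation compression up to constants, under two sets of conditions. Plain RSVD can trade rank for batch size. In the worst case, power iterations weaken this trade and oversampling removes it. Cross-fitting eliminates the floor.

The results concern SGD, and we ran no experiments. The floors are tight, but we do not claim this for the step counts or for the dependence on $\tau$. With bounded gradients and no tail condition, our bounds place the floor of plain RSVD between the orders $1/(k+B)$ and $1/\sqrt{k(k+B)}$.

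## Impact Statement

This is a theoretical study of training memory. It identifies a way in which a numerical approximation can change the distribution that a model learns.

## A. Proofs

We use two published results.

**Fact 1** (Frangella et al., 2023, Proposition 2.2). Let $\Lambda\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $P$ project onto the range of $\Lambda^{1/2}\Omega$, where $\Omega$ is standard Gaussian with $\nu\ge4$ columns. With $j=\lfloor\nu/2\rfloor$ and an absolute constant $C$, the Nyström error satisfies
$$\mathbb E\|(I-P)\Lambda^{1/2}\|_2^2\le C\Big(\lambda_{j+1}+\nu^{-1}\sum_{i>j}\lambda_i\Big).$$

**Fact 2** (Dubins & Savage, 1965). Let $M_t$ be a martingale with $M_0=0$ whose increments have conditional variances $V_t$. For $a,b>0$,
$$\Pr\Big(\exists t:\ M_t\ge a+b\sum_{i\le t}V_i\Big)\le\frac1{1+ab}.$$

### A.1 Proof of Lemma 3.3

By scaling, take $\rho=1$, so that $\sum_js_j\le1$ and $s_j\le1/j$. In singular coordinates the sketch is $\Lambda^{1/2}\Omega$, where $\Lambda=\operatorname{diag}(s_j^r)$ and $\Omega$ has independent standard Gaussian rows $\omega_j^\top$. Since $\sum_{i>j}s_i^r\le s_{j+1}^{r-1}$, Fact 1 gives
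$$\mathbb E\|(I-P)\Lambda^{1/2}\|_2^2\le C(\nu+1)^{-r}.\tag{1}$$
This is trivial for $0\le\nu\le3$, and it also holds after one $s_i$ is deleted.

**(a) Spectral error.** For a unit vector $w$, Jensen's inequality gives $w^\top XX^\top w\le(w^\top(XX^\top)^rw)^{1/r}$. Maximizing over $w\in\ker P$ and using (1) with Jensen's inequality again yields $\mathbb E\|(I-P)X\|_2^2\le C/k$. Finally,
$$\|\hat X-PX\|_2=\sigma_{k+1}(PX)\le\sigma_{k+1}(X)\le k^{-1/2}.$$

**(b) Mean.** Changing the sign of $\omega_j$ conjugates $P$ by a coordinate reflection. Hence $\mathbb EP$ is diagonal, and we set $\pi_i=\mathbb EP_{ii}\in[0,1]$. This is zero when $s_i=0$.

Fix $i$ and rotate the columns so that $\omega_i=(0,\dots,0,\chi)$, where $\chi^2\sim\chi_k^2$. The other rows remain standard Gaussian and independent of $\chi$. The first $k-1$ columns of the sketch now vanish in coordinate $i$. The residual of the last column against them has $i$-th coordinate $s_i^{r/2}\chi$, and its other coordinates have squared norm
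$$R_i=\min_{y\in\mathbb R^k:\ y_k=1}\ \sum_{j\ne i}s_j^r\langle\omega_j,y\rangle^2 .$$
Therefore, for $s_i>0$,
$$\pi_i=\mathbb E\frac{s_i^r\chi^2}{s_i^r\chi^2+R_i},\qquad R_i\text{ independent of }\chi .\tag{2}$$
The variable $R_i$ is nondecreasing in each $s_j$. If there are $n\ge k$ other nonzero eigenvalues and all equal $s$, then $R_i\sim s^r\chi^2_{n-k+1}$.

In general, delete coordinate $i$ and condition on the first $k-1$ columns. Let $P'$ project onto their span, and put $Q=(I-P')\Lambda_{-i}(I-P')$. With independent standard normals $\zeta_j$, and by eigenvalue interlacing,
$$R_i=\sum_j\lambda_j(Q)\zeta_j^2,\qquad s_{j+k}^r\le\lambda_j(Q)\le s_j^r .\tag{3}$$
By (1), $\mathbb ER_i\le k\,\mathbb E\|Q\|_2+\sum_{j>k}s_j^r\le Ck^{1-r}$. Cauchy–Schwarz with $A=s_i^r\chi^2$ now gives
$$\pi_i\ge\frac{(\mathbb EA)^2}{\mathbb E[A(A+R_i)]}=\frac{ks_i^r}{(k+2)s_i^r+\mathbb ER_i}\ge c\min\{1,ks_i\}^r.\tag{4}$$
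This proves the lemma. ∎

### A.2 Proof of Theorem 3.4

**Step 1: A descent criterion.** Suppose that for some $a\in(0,1]$ and $v>0$, at every $W$,
$$\mathbb E\langle\nabla f,\hat g\rangle\ge a\big(\|\nabla f\|^2-\varepsilon^2/4\big),\qquad \mathbb E\|\hat g\|^2\le2\|\nabla f\|^2+v.\tag{5}$$
Take $\eta=\frac a{2L}\min\{1,\varepsilon^2/(2v)\}$. Smoothness gives
$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-\eta a\big(\tfrac12\mathbb E\|\nabla f(W_t)\|^2-\tfrac38\varepsilon^2\big).$$
Summing over $t$ bounds the average squared gradient norm by $\varepsilon^2$ once
$$T\ge\frac{16Lf_0}{a^2\varepsilon^2}\max\{1,2v/\varepsilon^2\}.\tag{6}$$
It remains to prove (5) with $a\ge c\min\{1,k\varepsilon^2\}^r$ and $v\le C(1/B+1/k)$.

**Step 2: Case (a).** Lemma 3.3(a) and (A1) give $\mathbb E\|\hat g-g\|^2\le C_0/k$ for a constant $C_0\ge1$. This proves the second inequality of (5) in all three cases, with $v=2/B+2C_0/k$. It also gives
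$$\mathbb E\langle\nabla f,\hat g\rangle\ge\tfrac12(\|\nabla f\|^2-C_0/k).$$
So (5) holds with $a=1/2$ whenever $k\varepsilon^2\ge4C_0$, which settles case (a).

From now on assume $k\varepsilon^2<4C_0$. If the constant in the hypothesis $\varepsilon^2\ge C\mathcal F$ is large enough, this forces $B\ge4k$ in cases (b) and (c). Put $\theta=\varepsilon^2/8$.

**Step 3: Case (b).** Fix an operator. Write $H=\nabla_{W^l}f$, $g^l=G^\top X$ and $\|A\|_\Pi^2=\operatorname{tr}(A\Pi A^\top)$. Since $0\preceq\Pi\preceq I$,
$$2\langle H,g^l\Pi\rangle=\|H\|_\Pi^2+\|g^l\|_\Pi^2-\|g^l-H\|_\Pi^2\ge\|g^l\|_\Pi^2-\|g^l-H\|^2 .$$
Let $u_i$ be the left singular vectors of $X$. Lemma 3.3(b) gives $s_i\pi_i\ge c\min\{1,k\theta\}^r(s_i-\theta\rho_l^2)$, so
$$\|g^l\|_\Pi^2=\sum_is_i\pi_i\|G^\top u_i\|^2\ge c\min\{1,k\theta\}^r\big(\|g^l\|^2-\theta\rho_l^2\|G\|^2\big).$$
Sum over operators and take expectations. Using $\mathbb E\|g\|^2\ge\|\nabla f\|^2$, we obtain
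$$\mathbb E\langle\nabla f,\hat g\rangle\ge a(\|\nabla f\|^2-\theta)-\frac1{2B},\qquad a\ge c(k\varepsilon^2)^r .$$
The hypothesis reads $\varepsilon^2(k\varepsilon^2)^r\ge C^{r+1}/B$. Hence $1/(2B)\le a\theta$, and (5) follows.

**Step 4: An energy inequality.** Let $\psi(s)=ks/(1+ks)$, $H^l=\nabla_{W^l}f$ and
$$\mathcal A_l=\mathbb E\operatorname{tr}\big[H^l\,\psi(S^l/\rho_l^2)\,H^{l\top}\big].$$
Under (A1) alone, and for every batch size,
$$\mathbb E\sum_l\sum_{i:\,s_i>0}\frac{\|g^lv_i\|^2}{\psi(s_i/\rho_l^2)}=\mathbb E\sum_l\sum_{i:\,s_i>0}\Big(s_i+\frac{\rho_l^2}k\Big)\|G^{l\top}u_i\|^2\le\|\nabla f\|^2+\frac1B+\frac1k .$$
Applying Cauchy–Schwarz to $\|\nabla f\|^2=\mathbb E\langle\nabla f,g\rangle$ therefore gives
$$\sum_l\mathcal A_l\ge\frac{\|\nabla f\|^4}{\|\nabla f\|^2+1/B+1/k}\ge\frac{\theta\,(\|\nabla f\|^2-\theta)}{\theta+1/B+1/k}.\tag{7}$$

**Step 5: Case (c).** Fix an operator and rescale so that $\rho_l=\gamma_l=1$. Let $X_1,G_1$ be the matrices of the first sample, without the factor $B^{-1/2}$. Put $A=X_1^\top X_1/B$ and $S_-=S-A$.

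The sum of the eigenvalues beyond the first $k+5$ is a minimum of linear functions, hence superadditive. For $S_-$ it is therefore at least $\tau/2$. In particular, the following matrices exist almost surely:
$$K=\Omega(\Omega^\top S_-\Omega)^{-1}\Omega^\top,\qquad \Phi_-=KS_-,\qquad \Phi=\Omega(\Omega^\top S\Omega)^{-1}\Omega^\top S .$$
We have $\hat X=X\Phi$. From $\Omega^\top S(I-\Phi)=0$ and $\Phi_-\Phi=\Phi$ we get $\Phi-\Phi_-=KA(I-\Phi)$. By exchangeability of the samples,
$$\mathbb E\langle H,\hat g^l\rangle=\mathbb E\langle H,G_1^\top X_1\Phi_-\rangle+\frac1B\,\mathbb E\big\langle G_1,\ (X_1KX_1^\top)\,X_1(I-\Phi)H^\top\big\rangle .\tag{8}$$

*Moments of $K$.* Condition on the batch and use the eigenvalues and eigenbasis of $S_-$. The last diagonal entry of an inverse Gram matrix is the reciprocal squared residual of the last column. The rotation in A.1 thus gives $K_{ii}=\chi^2/(s_i\chi^2+R_i)$, including when $s_i=0$.

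By (3), $R_i\ge\sum_js_{j+k}\zeta_j^2$. Each residue class of $j$ modulo 5 carries weight at least $\tau/10$. So $R_i$ is at least $\tau/10$ times a convex combination of $\chi_5^2$ variables. Jensen's inequality and $\mathbb E(\chi_5^2)^{-2}=1/3$ give $\mathbb EK_{ii}^2\le100k^2/\tau^2$.

For a unit vector $x$, sign symmetry and $K_{ij}^2\le K_{ii}K_{jj}$ give
$$\mathbb E(x^\top Kx)^2\le\sum_{i,j}x_i^2x_j^2\,\mathbb E[K_{ii}K_{jj}+2K_{ij}^2]\le300k^2/\tau^2 .$$
Minkowski's inequality over the rows of $X_1$ then yields $\mathbb E[\operatorname{tr}(X_1KX_1^\top)]^2\le300k^2/\tau^2$. These bounds also justify splitting the expectation in (8).

*First term of (8).* Sign symmetry gives $\mathbb E_\Omega\Phi_-=\Pi(S_-)\succeq c\,\psi(S_-)$. Since $\Phi_-$ is independent of the first sample, this term is at least $c\,\mathbb E\operatorname{tr}[H\psi(S_-)H^\top]$.

Put $J=(I+kS)^{-1}$. Since $\|kA\|_2\le1/2$, we have $(I+kS_-)^{-1}\preceq J+2kJAJ$. Exchangeability gives $\mathbb E[A\mid S]=S/B$, so
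$$\mathbb E\psi(S_-)\succeq\mathbb E\big[\psi(S)-\tfrac2BkJSJ\big]\succeq\tfrac12\mathbb E\psi(S).$$
The first term is therefore at least $c\mathcal A_l$.

*Second term of (8).* Return to the eigenbasis of $S$. By Lemma 3.3(a),
$$s_i(1-\pi_i)=\mathbb E_\Omega\|(I-P)Xv_i\|^2\le\min\{s_i,C/k\}\le C\psi(s_i)/k .$$
Exchangeability now gives
$$\mathbb E\|X_1(I-\Phi)H^\top\|^2=\mathbb E\|(I-P)XH^\top\|^2=\mathbb E\sum_is_i(1-\pi_i)\|Hv_i\|^2\le C\mathcal A_l/k .$$
By Cauchy–Schwarz, the second term has absolute value at most $C\sqrt{k\mathcal A_l}/(\tau B)$.

Combining the two terms gives $\mathbb E\langle H,\hat g^l\rangle\ge c\mathcal A_l-Ck/(\tau B)^2$. Undoing the rescaling multiplies the last term by $\rho_l^2\gamma_l^2$. Sum over $l$ and apply (7) with $B\ge4k$:
$$\mathbb E\langle\nabla f,\hat g\rangle\ge a(\|\nabla f\|^2-\theta)-\frac{Ck}{(\tau B)^2},\qquad a\ge ck\varepsilon^2 .$$
The hypothesis makes $\varepsilon^2\tau B$ at least a large constant, so the last term is at most $a\theta$. This proves (5). ∎

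### A.3 Proof of Theorem 3.5

Let $\Gamma(u)=\int_0^u\min\{1,\max\{0,x\}\}\,dx$. This function is convex, nonnegative and 1-smooth, with $\Gamma'=1$ on $[1,\infty)$.

**Step 1: Case (a).** Give every sample the activation $X=(4k+1)^{-1/2}\operatorname{diag}(2I_k,1)$ and the loss $\Gamma(Z_{k+1})$, where $Z=XW^\top\in\mathbb R^{k+1}$. Start at $Z_{k+1}=1$. If $p\ge1$, the sketch almost surely captures the whole range, and truncation removes the last direction. Thus $\hat g=0$ at every step, while $\|\nabla f\|^2=1/(4k+1)$.

**Step 2: The construction for $p=0$.** Choose
$$(n,\alpha)=\big(1,\tfrac1{2B}\big)\ \text{ for (A1)},\qquad (n,\alpha)=\big(\min\{k,B\},\tfrac12\big)\ \text{ for (A2)}.$$
Put
$$d=2k+10,\qquad h=\frac1{d+n/\alpha},\qquad \iota=\frac n{\alpha B}\le2,\qquad e=\frac{e_1+\dots+e_n}{\sqrt n}.$$
The parameters $s\in(0,1/d]$ and $\delta\in(0,1]$ are fixed below.

A sample is a vector $z\in\mathbb R^d$. With probability $\alpha$ it is uniform on $\{e_1,\dots,e_n\}$, and otherwise it is zero. There are two operators with weights $W^1,W^2\in\mathbb R^{1\times d}$ and activations
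$$X^1=\operatorname{diag}\big(\sqrt s,d^{-1/2},\dots,d^{-1/2}\big),\qquad X^2=\begin{pmatrix}\sqrt h\,I_d\\ \sqrt{hn/\alpha}\;z^\top\end{pmatrix}.$$
Both have norm at most 1. Write their outputs as $Z^1\in\mathbb R^d$ and $(Z',Z'')\in\mathbb R^d\times\mathbb R$, and define
$$u=\tfrac14\big(Z^1_1+\delta\langle Z',e\rangle\big),\qquad \mathcal L=\Gamma(u)+\tfrac14\langle Z',e\rangle-\frac{\mathbf 1\{z\ne0\}}{4\sqrt\alpha}Z'' .$$
The last two terms cancel in expectation. So $f=\Gamma(u)$, which is convex and 1-smooth in $W$.

The incoming gradients satisfy $\|G^1\|^2\le1/16$ and $\|G^2\|^2\le1/4+\mathbf 1\{z\ne0\}/(16\alpha)$, which gives (A1). For the second choice of $(n,\alpha)$, they also satisfy the uniform bounds in (A2). The two tail sums are then at least $(k+4)/d$ and $(k+5)h$, and both are at least $1/4$.

While $u\ge1$, the gradient is the constant $\nabla f=\frac14(\sqrt s\,e_1,\ \delta\sqrt h\,e)$, and the distribution of $\hat g$ does not depend on $W$. We compute in this region.

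**Step 3: The first operator descends slowly.** Its contribution to $\langle\nabla f,\hat g\rangle$ is $sP_{11}/16$, where index 1 refers to the eigenvalue $s$. By (2),
$$\mathbb EP_{11}\le(sd)^r\,\mathbb E\frac{\chi_k^2}{\chi^2_{d-k}}=(sd)^r\frac k{d-k-2}\le(sd)^r .$$

**Step 4: The second operator ascends.** Let $N_j$ count the samples equal to $e_j$, and index eigenvalues by coordinate. The second operator has $S=h\operatorname{diag}(1+\iota N_j)$. For $j\le n$, coordinate $j$ of its batch gradient is $\frac{\sqrt h}{4\sqrt n}(\delta+1-\iota N_j)$. By symmetry, its expected contribution is
$$\frac{\delta h}{16}\,\mathbb E[\pi_1(\delta+1-\iota N_1)]\le\frac{\delta h}{16}(\delta-D),\qquad D=\mathbb E[\pi_1\mid z_1=e_1]-\mathbb E\pi_1 .$$
Here we used $\iota B\Pr(z_1=e_1)=1$.

Let $N_j'$ be the counts among samples $2,\dots,B$. Let $R$ be the variable $R_1$ in (2) formed from the eigenvalues $1+\iota N_j'$, and put $\beta(x)=x^r/(x^r+R/\chi^2)$. Increasing another eigenvalue can only decrease $\pi_1$, and $\Pr(z_1\ne e_1)\ge1/2$. Hence
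$$D\ge\tfrac12\,\mathbb E\big[\beta(1+\iota N_1'+\iota)-\beta(1+\iota N_1')\big].$$

Each $N_j'$ is binomial with mean at most $1/\iota$, so $\mathbb E\exp(\iota N_j')\le\exp(4)$. It follows that $\mathbb ER\le\sum_j\mathbb E(1+\iota N_j')^r\le Ck$. Also, $R$ is bounded below by a $\chi^2_{d-k}$ variable. Markov's inequality and the chi-squared lower tail show that, with probability at least $1/2$,
$$\iota N_1'\le C\quad\text{and}\quad c\le R/\chi^2\le C.$$
On this event $\beta'\ge c$ throughout the relevant interval. Since $\beta$ is always increasing, $D\ge c_1\iota$ for a constant $c_1\in(0,1]$.

Set $\delta=c_1\iota/2$. The expected contribution of the second operator is then at most $-\delta^2h/16$.

**Step 5: Training never leaves the region $u\ge1$.** Choose $s$ so that $s(sd)^r=\delta^2h/2$, that is,
$$s=d^{-1}(\delta^2hd/2)^{1/(r+1)}\le1/d .$$
Until it leaves the region, $u$ follows the walk $u_{t+1}=u_t+\eta_t\xi_t$, where the $\xi_t$ are independent copies of $-\langle\nabla f,\hat g\rangle$. Steps 3 and 4 give $\mathbb E\xi\ge\delta^2h/32$. Since $\|\hat X\|\le\|X\|\le1$, we also have
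$$\mathbb E\xi^2\le2(s/16)^2(sd)^r+2\delta^2h/16\le\delta^2h/4\le8\,\mathbb E\xi .$$

Apply Fact 2 to $M_t=\sum_{i<t}\eta_i(\mathbb E\xi-\xi_i)$ with $a=8$ and $b=1/8$. As $\eta_i\le1$, the variance of each increment is at most $8\eta_i\mathbb E\xi$. So with probability at least $1/2$, we have $\sum_{i<t}\eta_i\xi_i\ge-8$ for all $t$. Starting at $u_0=9$, we then have $u_t\ge1$ and $\|\nabla f(W_t)\|^2\ge s/16$ for all $t$.

For the first choice of $(n,\alpha)$, we have $\delta\asymp1$ and $hd\asymp\min\{1,k/B\}$. For the second, $\delta\asymp\min\{1,k/B\}$ and $hd\asymp1$. Substituting into the formula for $s$ gives all remaining claims. ∎

### A.4 Proof of Theorem 4.1

Fix $S\ne0$, work in its eigenbasis, and write $\mu=\operatorname{tr}S\le\rho^2$ and $\Phi=\Phi^\circ(S)$. By sign symmetry, $\mathbb E\Phi$ and $\mathbb E\Phi\Phi^\top$ are diagonal.

Let $S_{-i}$ be $S$ with $s_i$ set to zero. Put $M=\Omega^\top S_{-i}\Omega+\mu I$ and $b=s_i\omega_i^\top M^{-1}\omega_i$. The Sherman–Morrison formula gives the $i$-th row of $\Phi$ as a sum of two orthogonal vectors:
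$$e_i^\top\Phi=\frac b{1+b}\,e_i^\top+\frac1{1+b}\,\omega_i^\top M^{-1}\Omega^\top S_{-i}.$$

**Step 1: Mean.** Rotate as in A.1. Then $b\ge s_i\chi^2/M_{kk}$, where $M_{kk}$ is independent of $\chi$ and has mean at most $2\mu$. The calculation in (4) gives
$$\mathbb E\Phi_{ii}\ge\frac{ks_i}{(k+2)s_i+2\mu}\ge\tfrac13\psi(s_i/\rho^2).$$
The halves are independent and identically distributed, so $\mathbb E\hat g^l=H^l\,\mathbb E\Phi^\circ(S'')$. Inequality (7), with batch size $B/2$, proves the descent bound. The identity and the bound together show that $\mathbb E\hat g=0$ exactly when $\nabla f=0$.

**Step 2: Second moment.** Put $Y=S_{-i}^{1/2}\Omega$, which is independent of $\omega_i$. Since $\|(Y^\top Y+\mu I)^{-1}Y^\top\|_2^2\le1/(4\mu)$,
$$\mathbb E\|e_i^\top\Phi\|^2\le1+\mathbb E\big\|(Y^\top Y+\mu I)^{-1}Y^\top S_{-i}^{1/2}\big\|^2\le\tfrac54 .$$
Thus $\mathbb E\Phi\Phi^\top\preceq\frac54I$. Convexity of the squared norm gives
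$$\mathbb E\|\hat g\|^2\le\tfrac54\mathbb E\|g'\|^2\le\tfrac54(\|\nabla f\|^2+2/B).$$

By (7), condition (5) holds with $a\ge c\min\{1,k\varepsilon^2,B\varepsilon^2\}$ and $v=5/(2B)$. The step count follows from (6). ∎

### A.5 Proof of Proposition 5.1

Let $m=Bn$. Let $N_a$ count the input positions holding token $a$, and let $N_{ab}$ count those followed by $b$. The matrix $S$ is proportional to $\operatorname{diag}(N_a)$. By Lemma 3.3(b), entry $(b,a)$ of the mean update is proportional to $\mathbb E[\pi_a(N_a\,p_W(b\mid a)-N_{ab})]$. The mean update therefore vanishes exactly at
$$\hat p(b\mid a)=\mathbb E[\pi_aN_{ab}]\big/\mathbb E[\pi_aN_a].$$

Of the $n$ labels in a sequence, the first $n-1$ are also inputs and the last is not. Writing $x_1,x_2$ for the first two tokens of a sequence, exchangeability gives
$$d\cdot\hat p(a\mid a)=\frac1n+\frac{n-1}n\cdot\frac{\mathbb E[\pi_a\mid x_1=x_2=a]}{\mathbb E[\pi_a\mid x_1=a]}.$$

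Take $m>k+3$ and let $d\to\infty$. With probability tending to one, the remaining inputs differ from each other and from $a$. The denominator then tends to $k/m$ by symmetry. By (2), the numerator tends to
$$\mathbb E\frac{2^r\chi_k^2}{2^r\chi_k^2+\chi^2_{m-k-1}}\in\left[\frac{2^rk}{2^r(k+2)+m},\ \frac{2^rk}{m-k-3}\right].$$
The lower bound uses the first inequality in (4), and the upper bound drops $2^r\chi_k^2$ from the denominator. As $n\to\infty$, the ratio tends to $2^r=2^{2q+1}$. ∎
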